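# The Value of Splitting Votes in Spatial Voting with Incomplete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial spatial voting, $m$ candidates have known positions in $\mathbb R^d$, and each voter is only known to lie in a box. A weighted voter stands for a group that votes as one. We ask how much a candidate can gain if groups may split across their boxes, which turns the possible winner problem into a linear program. We measure the gain in the candidate's best margin in *ballots*, one ballot being the largest score difference that a single voter can create.

For every positional scoring rule and fixed $d$, the gain is at most two ballots if $d=1$, and $O(m^{1/2-1/(2d)})$ ballots if $d\ge2$. The latter bound is tight for Borda. Over $k$-truncated rules, the worst-case gain is $\Theta(k^{1/4})$ in the plane and $\Theta(\sqrt k)$ for $d\ge6$. The exponent $1/2-1/(2d)$ is also a computational threshold. For Borda and fixed $d\ge2$, the linear program distinguishes possible winners from candidates who always lose by more than a constant times $m^{1/2-1/(2d)}$ ballots. Lowering this exponent by any $\varepsilon>0$ makes the task NP-hard.

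## 1 Introduction

Spatial voting places voters and candidates in $\mathbb R^d$, with one coordinate per issue, and lets each voter rank the candidates by distance. In the partial model of Imber et al. [13], the candidates' positions are known, but for each voter we only have an interval on every issue. A candidate is a *possible winner* if some placement of the voters in their boxes gives it a highest score.

Shachnai, Shavitt and Wiese [22] added weights to the model, so that one voter can represent a group with a common unknown opinion. On the line, they solve the unweighted problem in polynomial time for $k$-truncated rules with constant $k$. They also show that the weighted problem is NP-complete there, already for plurality and for Borda with four candidates. For $d\ge2$, even unweighted 3-approval is NP-complete [13].

Their parameterized algorithm uses an integer program that distributes the voters over their possible ballots. Dropping integrality means that the members of a group may hold different opinions inside its box. The problem is then easy, which raises three questions. (1) How much can a candidate gain from such splitting? (2) Do short ballots limit the gain, however many candidates run? (3) How close must an election be for the possible winner problem to be hard?

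We call the gain, measured in ballots, the *splitting gap*. Table 1 summarizes our answers. Throughout, $d$ is fixed and
$$\alpha_d=\frac12-\frac1{2d}.$$

| Dimension | Gap, all positional rules | Gap, $k$-truncated rules | NP-hard error, Borda |
|---|---|---|---|
| $d=1$ | $\le2$ [Thm. 1] | $\le2$ [Thm. 1] | |
| $d=2$ | $\Theta(m^{1/4})$ [Thms. 2, 4] | $\Theta(k^{1/4})$ [Thms. 3, 4] | $m^{1/4-\varepsilon}$ [Thm. 5] |
| $3\le d\le5$ | $\Theta(m^{\alpha_d})$ [Thms. 2, 4] | $\Omega(k^{\alpha_d})$, $O(\sqrt k)$ [Thms. 3, 4] | $m^{\alpha_d-\varepsilon}$ [Thm. 5] |
| $d\ge6$ | $\Theta(m^{\alpha_d})$ [Thms. 2, 4] | $\Theta(\sqrt k)$ [Thms. 3, 6] | $m^{\alpha_d-\varepsilon}$ [Thm. 5] |

*Table 1: Worst-case bounds over each class of rules, in ballots. The upper bounds allow arbitrary weights, and the lower bounds use unit weights.*

First, we round fractional solutions. On the line, a scheduling argument changes every score by at most one ballot. Hardness in one dimension is therefore confined to elections decided by at most two ballots. In higher dimensions we use discrepancy methods. None of the bounds depends on the number of voters, and those for truncated rules do not depend on $m$.

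Second, we encode a matrix discrepancy problem exactly as a Borda election. The main obstacle is that a box is convex: a voter who can take two positions can also take every position between them. We arrange the candidates so that intermediate positions never help. This gives the matching gap for Borda, and it shows that no polynomial-time algorithm improves on the exponent achieved by the linear program, unless P = NP.

### 1.1 Related Work

Possible winners were introduced by Konczak and Lang [14]. The work on partial spatial voting [13, 22] concerns exact solutions, and we know of no earlier approximation or gap bounds in this model. Xia, Conitzer and Procaccia [24] rounded divisible votes for coalitional manipulation. Koutecký et al. [15] study bribery and control in a continuum of voters. Neither work concerns spatial preferences.

The exponent $\alpha_d$ is that of halfspace discrepancy, due to Alexander [1] and Matoušek [18]. Theorem 2 carries Matoušek's bound over to ballots, and Lemma 6 is a sparse form of Alexander's inequality. Truncated rules lead to the column-sparse setting of Beck and Fiala [5]. There we use the recent solution of the Komlós problem [10] for the $O(\sqrt k)$ bound. Dutta and Ghosh [9] obtained exponents below $1/2$ for sparse geometric set systems, with extra logarithmic factors in the size of the system. Such factors would introduce a dependence on $m$, so we give a separate argument. It uses the random walk of [2, 3] and exponential potentials in the style of [16].

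Charikar, Newman and Nikolov [7] proved hardness of discrepancy by composing set splitting with a well-conditioned matrix. We follow that plan, and the new step is its realization by an election. We balance scores with pairs of almost opposite votes, an idea of McGarvey [20].

## 2 Preliminaries

### 2.1 Partial Spatial Voting

There are $m\ge2$ candidates at distinct rational points of $\mathbb R^d$, including a designated candidate $c^*$. Voter $v_j$, for $j\in[n]$, has a rational weight $w_j>0$ and a closed axis-parallel box $P_j$, which may be degenerate. A *completion* places each voter at a point of her box. She ranks the candidates by distance, and one fixed order breaks ties for all voters.

A score vector $s(1)\ge\dots\ge s(m)$ with $s(1)>s(m)$ makes $v_j$ give $w_js(r)$ points to her $r$-th choice. We subtract a constant so that $s(m)=0$. The vector is *$k$-truncated* if exactly $k$ entries are positive. Examples are $k$-approval, $(1,\dots,1,0,\dots,0)$, and $k$-truncated Borda, $(k,\dots,1,0,\dots,0)$. The case $k=m-1$ of the latter is Borda.

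### 2.2 Fractional Completions

Our unit, *one ballot*, is $\Delta=s(1)\max_jw_j$. The *ballot vector* of a placed voter lists the points she gives, divided by $\Delta$. It lies in $[0,1]^m$.

The *margin* of a completion is the score of $c^*$ minus the largest other score. Let $\mu$ be the maximum margin. Then $c^*$ is a possible winner if and only if $\mu\ge0$.

**Definition 1.** A *fractional completion* gives each voter a probability distribution on the rankings that occur in her box. Its scores are the expected scores. Let $\mu_f$ be the maximum margin computed from these scores. The *splitting gap* is $(\mu_f-\mu)/\Delta\ge0$.

The rankings in a box can be listed in polynomial time [13, Lemma 2], so $\mu_f$ is the value of a polynomial-size linear program. A *rounding with error $E$* of a fractional completion is a completion in which every score differs by at most $E\Delta$. Rounding an optimal fractional completion bounds the gap by $2E$. It also yields a completion with margin at least $\mu-2E\Delta$.

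### 2.3 Discrepancy

For a matrix $A$ with $N$ columns, let $\operatorname{disc}(A)=\min_{x\in\{\pm1\}^N}\|Ax\|_\infty$. Hidden constants may depend on $d$. The rounding algorithms of Section 4 are stated in the real-arithmetic model. We use five known results.

**Fact A** (packing; [12], [19, Lemma 5.14], [8, 21]). Suppose that a 0/1 matrix with $N$ columns has $O(L^d)$ distinct rows on any $L$ columns, where $d\ge2$. For $0<\delta\le N$, any set of rows at pairwise Hamming distance at least $\delta$ has $O((N/\delta)^d)$ members.

Suppose also that $d=2$, and that on any $L$ columns there are $O(L\ell)$ distinct rows with at most $\ell$ ones, for all $\ell\ge1$. Then such a set has $O(ND/\delta^2)$ members if each of its rows has at most $D$ ones, where $D\ge\delta$.

**Fact B** ([3]; see [2, Theorem 2.5]). Given at most $N/2$ vectors in $\mathbb R^N$, one can find in polynomial time a positive semidefinite matrix $U$ that annihilates them and satisfies $U_{jj}\le1$, $\operatorname{tr}U\ge N/4$ and $U\preceq4\operatorname{diag}(U)$.

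**Fact C** ([4]). Given vectors $v_i\in\mathbb R^N$, one can find in deterministic polynomial time weights $\omega_i\ge0$, at most $4N$ of them nonzero, with $\sum v_iv_i^\top\preceq\sum\omega_iv_iv_i^\top\preceq9\sum v_iv_i^\top$.

**Fact D** ([10]). If all columns of $A$ have Euclidean norm at most 1, then signs with $\|Ax\|_\infty=O(1)$ can be found in polynomial time.

**Fact E** ([17]). If $A$ has an $r\times r$ minor of absolute value at least $\lambda^r$, then some set of columns of $A$ has discrepancy $\Omega(\lambda)$.

## 3 Rounding on the Line

The midpoints of candidate pairs cut the line into points and open intervals $E_1<\dots<E_p$, which we call *cells*. The ranking is constant on each cell. Given a fractional completion, let $F(e)$ be the weight that it puts on the first $e$ cells. Write $W=\sum_jw_j$ and $w=\max_jw_j$.

**Lemma 1.** One can find in polynomial time a completion whose cumulative weights $F'$ satisfy $F(e)\le F'(e)\le F(e)+w$ for all $e$.

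*Proof.* Suppose that $P_j$ meets the cells $a_j,\dots,b_j$. Create a job of length $w_j$, with release time $r_j=F(a_j-1)$ and deadline $d_j=F(b_j)$. During $[F(e-1),F(e)]$, process each job for the weight that its voter puts on $E_e$. This is a feasible preemptive schedule on one machine, with no idle time in $[0,W]$.

Now schedule without preemption, always starting an available job with the earliest deadline. This is Schrage's rule [6]. It does not idle before $W$, because for $t<W$ the preemptive schedule shows that the jobs released by time $t$ have total length more than $t$. Let $\sigma_j$ be the start time of job $j$.

We claim that job $j$ ends by time $d_j+w$. If no earlier job has a later deadline, then the jobs up to $j$ have total length at most $d_j$. Otherwise, let $i$ be the last earlier job with $d_i>d_j$. The jobs after $i$, up to and including $j$, were released after $\sigma_i$ and are due by $d_j$. Their total length is thus at most $d_j-\sigma_i$, so $j$ ends by time $d_j+w_i$.

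Put $\tau_j=\min(\sigma_j,d_j)\in[r_j,d_j]$. Job $j$ runs inside $[\tau_j,\tau_j+w]$. Place $v_j$ in a cell $e\in\{a_j,\dots,b_j\}$ with $F(e-1)\le\tau_j\le F(e)$. The jobs of the voters in the first $e$ cells run inside $[0,F(e)+w]$, and all other jobs run inside $[F(e),W]$. This gives both inequalities. ∎

**Theorem 1.** For $d=1$, any score vector and any weights, a rounding with error 1 can be found in deterministic polynomial time. In particular, the splitting gap is at most 2.

*Proof.* By Lemma 1, the weight on any run of consecutive cells changes by at most $w$. The rank of a candidate $c$ can only improve as a voter moves towards $c$. So the positions that put $c$ among the top $r$ form such a run, say $I_r$. The score of $c$ is $\sum_{r<m}(s(r)-s(r+1))\cdot\text{weight}(I_r)$, and it changes by at most $s(1)w=\Delta$. ∎

A constant gap cannot be avoided. Under plurality, a single voter who can choose either of two rivals, but not $c^*$, gives $\mu=-1$ and $\mu_f=-1/2$.

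## 4 Rounding in Higher Dimensions

In this section $d\ge2$. We reduce rounding to choosing signs, bound the number of essentially different rows, and then choose the signs by a random walk.

### 4.1 Reduction from Rounding to Signing

A *pair matrix* has $2m$ rows, and its $i$-th column consists of two ballot vectors $f_i,g_i$, one above the other. The next lemma uses the bitwise rounding of [17].

**Lemma 2.** Suppose that for every pair matrix $A$ of the instance we can find signs with $\|Ax\|_\infty\le\Gamma$. Then polynomially many such calls give a rounding with error $2\Gamma+1$.

*Proof.* First make all probabilities multiples of $2^{-L}$, changing them by at most 1 in total. A logarithmic $L$ suffices.

For $\ell=L,\dots,1$, each voter has an even number of rankings whose probability is an odd multiple of $2^{-\ell}$. Pair them up, and choose signs $x$ for the pair matrix formed by all voters' pairs. Move probability $x_i2^{-\ell}$ from $g_i$ to $f_i$. The probabilities stay nonnegative and become multiples of $2^{1-\ell}$. Each score changes by at most $2^{1-\ell}\Gamma\Delta$, and we sum over $\ell$. ∎

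For a row $a$ and a set $S$ of columns, the *mass* of $a$ is $\|a\|_S=\sum_{j\in S}|a_j|$. Distances between rows refer to this norm.

**Lemma 3.** There is a constant $C_0=C_0(d)\ge1$ with the following property. Let $0<\delta\le|S|$, and take rows of a pair matrix at pairwise distance at least $\delta$.

(a) There are at most $C_0(|S|/\delta)^d$ of them.

(b) If $d=2$ and their masses are at most $D$, where $D\ge\delta$, there are at most $C_0|S|D/\delta^2$ of them.

*Proof.* We may treat the two halves of the matrix separately. Let all entries be multiples of $1/Q$. Replace each column $f$ by the $Q$ indicators of the sets $\{c:f(c)\ge i/Q\}$, for $i\in[Q]$. This multiplies masses, distances and $|S|$ by $Q$, so it leaves both bounds unchanged. Each new column is a prefix of a ranking, and empty prefixes can be ignored. It remains to check the hypotheses of Fact A for $L$ prefixes.

A prefix consists of the candidates strictly inside a sphere, together with those on the sphere that come early enough in the tie-breaking order. Any $L$ spheres determine $O(L^d)$ patterns of being inside, on or outside. Of these, $O(L^{d-1})$ occur on any one sphere. A pattern that lies on $z$ spheres yields at most $z+1$ distinct rows. The total is $O(L^d)$.

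For $d=2$, choose a smooth, compactly supported function $\varphi$ whose value at each candidate is its place in the tie-breaking order. For small $\epsilon>0$, the function $\Psi(x)=|x|^2+\epsilon\varphi(x)$ is strictly convex. Each of the finitely many voter positions $T$ in use then ranks the candidates by increasing $\Psi(c)-2\langle T,c\rangle$.

Hence every prefix is cut out by a region $\{\Psi<h\}$ with $h$ affine, and we may perturb the functions $h$ into general position. Two boundaries meet only on the line where their affine functions agree, so they meet at most twice. The regions are therefore pseudo-discs. An arrangement of $L$ pseudo-discs has $O(L\ell)$ cells of depth at most $\ell$ [23]. ∎

### 4.2 A Walk with Groups of Rows

Let $A$ have entries in $[0,1]$ and $N\ge2$ columns. We move a point $x\in[-1,1]^N$, starting from $0$. Column $j$ is *alive* while $|x_j|<1-1/N$, and only alive coordinates move. Let $S$ be the set of alive columns. Once $S$ is empty, replacing $x$ by its signs changes each $\langle a,x\rangle$ by at most 1.

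**Definition 2.** A *group* is a set $G$ of rows with a *center* $a_G\in G$ and a *radius* $\rho_G\ge1$, such that $\|a-a_G\|_S\le\rho_G$ for all $a\in G$. A *strategy* forms and dissolves groups at the start and whenever $S$ shrinks. It must leave at most $|S|/4$ groups each time.

**Lemma 4.** For every polynomial-time strategy there is a polynomial-time random walk that, with probability at least $1/2$, ends with $S=\emptyset$ and has the following property. During the lifetime of any group $G$, the value $\langle a_G,x\rangle$ is constant, and for each $a\in G$ the value $\langle a,x\rangle$ changes by at most $16\sqrt{\rho_G}\,(1+\ln(2|G|))$.

*Proof.* Suppose that $G$ is formed at the point $x^0$, and put $\lambda=1/(16\sqrt{\rho_G})$. Let $v$ range over the $2|G|$ vectors $\pm(a-a_G)$, set to zero outside the current $S$. Define
$$\psi_v(x)=\lambda\langle v,x-x^0\rangle+8\lambda^2\sum_jv_j^2(1-x_j^2),\qquad \Phi_G=\ln\sum_ve^{\psi_v}.$$
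Since $\sum_jv_j^2\le\rho_G$, we have $\Phi_G(x^0)\le\ln(2|G|)+1/32$. Also $\lambda\langle v,x-x^0\rangle\le\Phi_G(x)$. So it suffices to keep $\langle a_G,x\rangle$ fixed and to let $\Phi_G$ grow by at most $1/2$.

At each step, apply Fact B in $\mathbb R^S$ to the vectors $a_G$ and $\nabla\Phi_G(x)$ of the current groups. Set $z=U^{1/2}r$ for uniformly random signs $r$, and move to $x+hz$. Here $h=N^{-C}$ for a large absolute constant $C$. As $|z_j|\le\sqrt N$, the point stays in the cube. Each step increases $|x|^2$ by at least $h^2/4$ in expectation. With probability at least $3/4$, the walk therefore ends within $16N/h^2$ steps, and we stop it there in any case.

The first-order change of $\Phi_G$ is zero. For the second order, note that $|\partial_j\psi_v|\le2\lambda|v_j|$. Using $U\preceq4\operatorname{diag}(U)$, we get
$$\mathbb E\langle\nabla\psi_v,z\rangle^2\le16\lambda^2\sum_jv_j^2U_{jj}=-\mathbb E\,z^\top(\nabla^2\psi_v)z.$$
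The Hessian of $\Phi_G$ is a convex combination of the matrices $\nabla^2\psi_v+\nabla\psi_v\nabla\psi_v^\top$, minus $\nabla\Phi_G\nabla\Phi_G^\top$. Hence the second-order change has nonpositive expectation.

The derivatives of $\Phi_G$ up to order three are $N^{O(1)}$ on the cube. Thus each increment of $\Phi_G$ has absolute value at most $h^2N^{O(1)}$ and conditional mean at most $h^3N^{O(1)}$. Over all steps, the drift is at most $hN^{O(1)}$, and the martingale part has variance at most $h^2N^{O(1)}$. At most $N^2$ groups ever take part in a step. For large $C$, Doob's inequality and a union bound show that, with probability at least $3/4$, no $\Phi_G$ grows by more than $1/2$. ∎

The resulting value of $\|Ax\|_\infty$ can be checked, so we can repeat the walk until it succeeds.

### 4.3 Arbitrary Scoring Rules

**Theorem 2.** For fixed $d\ge2$, any score vector and any weights, a rounding with error $O(m^{\alpha_d})$ can be found in expected polynomial time. In particular, the splitting gap is $O(m^{\alpha_d})$.

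*Proof.* By Lemma 2, it suffices to sign a pair matrix. Let $p=2m$ be its number of rows. While $|S|\ge4p$, make every row a group by itself, so that no row value changes.

Afterwards, work in phases. A phase starts with $\nu=|S|$ alive columns and lasts while $|S|\ge\nu/2$. If $\nu<16C_0$, form no further groups, since each row can change by at most $2\nu=O(1)$ from then on.

Otherwise, put $\delta=(16C_0)^{1/d}\nu^{1-1/d}\le\nu$. Greedily choose a maximal set of rows at pairwise distance at least $\delta$. By Lemma 3(a), it has at most $\nu/16$ members. Assign each row to a member within distance $\delta$, and cut each class into as few parts of size at most $\lceil16p/\nu\rceil$ as possible. This gives at most $\nu/8\le|S|/4$ groups of radius $2\delta$.

By Lemma 4, each row changes by $O(\nu^{\alpha_d}\log(8p/\nu))$ during the phase. Since $\nu<4p$, and $\nu$ at least halves from phase to phase, the total is $O(p^{\alpha_d})$. ∎

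### 4.4 $k$-Truncated Rules

The number of phases above grows with $m$. To remove this dependence, we dissolve a group only when all of its rows have lost a constant fraction of their mass.

**Lemma 5.** Let $d=2$, and let $A$ be a pair matrix with column sums at most $\kappa$, where $\kappa\ge1$. Signs with $\|Ax\|_\infty=O(\kappa^{1/4})$ can be found in expected polynomial time.

*Proof.* For $i\ge0$, set
$$D_i=16\kappa/2^i,\qquad J_i=2i+4,\qquad \delta_i=4(i+1)\sqrt{C_0J_iD_i},\qquad \rho_i=J_i\delta_i.$$
Let $i^*$ be the least $i$ with $\rho_i>D_i/8$. A group is either a *heavy* singleton, or it has a *level* $i<i^*$, a *rank* $r\le J_i$ and radius $\rho_i$. At the start, and whenever $S$ shrinks, do the following.

1. Dissolve every heavy singleton of mass at most $D_0$, and every level-$i$ group whose center has mass at most $D_i/4$.
2. Consider each row that is in no group. If its mass exceeds $D_0$, make it a heavy singleton. If its mass is at most $D_{i^*}$, abandon it for good. Otherwise its mass lies in $(D_{i+1},D_i]$ for some $i<i^*$, and it becomes a group of level $i$ and rank 0.
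3. While two groups have the same level $i$, the same rank $r<J_i$, and centers at distance less than $\delta_i$, replace them by their union. The union has rank $r+1$ and keeps one of the two centers.

A group of level $i$ and rank $r$ has $2^r$ rows. They lie within $r\delta_i\le\rho_i\le D_i/8$ of the center. While the group exists, their masses therefore lie in $(D_i/8,D_i]$. When Step 1 dissolves it, their masses are at most $3D_i/8$, so they never return to level $i$.

We now count the groups, using that the total mass is at most $\kappa|S|$.

- There are at most $|S|/16$ heavy singletons.
- At level $i$, the number of groups of rank $J_i$ is at most $8\kappa|S|/(2^{J_i}D_i)=2^{-i-5}|S|$. Over all levels, this is at most $|S|/16$.
- For each rank $r<J_i$, the centers at level $i$ are at pairwise distance at least $\delta_i$. If there is such a center, then $\delta_i\le D_i/8<|S|$. Lemma 3(b) bounds their number by $|S|/(16J_i(i+1)^2)$. Over all ranks and levels, this is less than $|S|/8$.

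So there are at most $|S|/4$ groups, and Lemma 4 applies.

A row does not change while it is heavy. At level $i$, it belongs to at most $J_i+1$ successive groups, and each changes it by $O(J_i\sqrt{\rho_i})$. Its total change at that level is $O((i+1)^4D_i^{1/4})$.

After being abandoned, a row changes by at most $2D_{i^*}$. The definition of $i^*$ gives $D_{i^*}=O((i^*+1)^5)$, and hence $D_{i^*}=O((i^*+1)^4D_{i^*}^{1/4})$. Finally, $\sum_i(i+1)^4D_i^{1/4}=O(\kappa^{1/4})$. ∎

**Theorem 3.** For any $k$-truncated score vector and any weights, one can find in expected polynomial time a rounding with error $O(k^{1/4})$ if $d=2$, and with error $O(\sqrt k)$ for every fixed $d$. The same bounds hold for the splitting gap. Here $k$ need not be constant.

*Proof.* The columns of a pair matrix have sum at most $2k$ and Euclidean norm at most $\sqrt{2k}$. Combine Lemma 2 with Lemma 5 or with Fact D. ∎

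## 5 Lower Bounds and Hardness Results

All voters in this section have weight 1.

### 5.1 A Well-Conditioned Halfspace Matrix

**Definition 3.** A *halfspace matrix* $H\in\{0,1\}^{\tau\times N}$ is given by rational vectors $\theta_t,\xi_i\in\mathbb R^{d-1}$ and rational numbers $\beta_t,\eta_i$. With $g_{ti}=\beta_t-\langle\theta_t,\xi_i\rangle$, we require $g_{ti}\ne\eta_i$, and we set $H_{ti}=1$ if and only if $g_{ti}>\eta_i$.

**Lemma 6.** Fix $d\ge2$. For $N=q^d$, one can construct in time polynomial in $q$ a halfspace matrix with $N$ columns and $\tau\le4(N+1)$ rows such that
$$\|Hy\|_\infty=\Omega\big(q^{-1/2}\|y\|_2\big)\quad\text{for all }y\in\mathbb R^N.$$

*Proof.* Index the columns by the points $p\in[q]^d$. Add the origin, with $y_0=-\sum_py_p$, so that the entries of $y$ sum to zero. The identity $|z|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t|z|^2})t^{-3/2}dt$ gives
$$-\sum_{p,p'}y_py_{p'}|p-p'|=\frac1{2\sqrt\pi}\int_0^\infty\sum_{p,p'}y_py_{p'}e^{-t|p-p'|^2}\,t^{-3/2}dt=\Omega(\|y\|_2^2).\tag{1}$$
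Indeed, the Gaussian kernel is positive semidefinite, so the inner sum is always nonnegative. It is at least $\|y\|_2^2/2$ once $t$ is so large that $\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-t|z|^2}\le1/2$.

Let $M=CqN$ for a large integer constant $C$. Choose $u$ uniformly among the integer points of the ball of radius $M$. Choose $b$ uniformly from $(\mathbb Z+\frac12)\cap(-dMq,dMq)$. Put $h(p)=1$ if $\langle u,p\rangle/b>1$, and $h(p)=0$ otherwise. Then $h(0)=0$, and
$$\Pr[h(p)\ne h(p')]=\frac{\mathbb E|\langle u,p-p'\rangle|}{2dMq}=\frac{(\gamma M+O(1))\,|p-p'|}{2dMq}.$$
The constant $\gamma>0$ depends only on $d$. The last step compares the lattice average with the average over the ball. Since $y$ sums to zero, (1) gives
$$\mathbb E\Big(\sum_py_ph(p)\Big)^2=-\frac12\sum_{p,p'}y_py_{p'}\Pr[h(p)\ne h(p')]\ge\frac{\Omega(M)-O(qN)}{4dMq}\|y\|_2^2=\Omega\Big(\frac{\|y\|_2^2}q\Big).$$

There are polynomially many pairs $(u,b)$. Apply Fact C to their vectors $(h,1)\in\mathbb R^{N+1}$, and keep as rows the vectors $h$ of nonzero weight. The last coordinate shows that the total weight grows by a factor of at most 9. So $\|Hy\|_\infty^2$ is at least one ninth of the expectation above.

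Finally, write $u=(\bar u,u_d)$ and $p=(\bar p,p_d)$. The condition $h(p)=1$ reads $u_d/b+\langle\bar u/b,\bar p/p_d\rangle>1/p_d$, and equality is impossible. This has the form of Definition 3. ∎

### 5.2 Reduction from Discrepancy to Borda Elections

Let $B\in\{0,1\}^{R\times L}$ have $b\ge1$ ones. The Kronecker product $B\otimes H$ acts on $x=(x_{ai})$ by $((B\otimes H)x)_{rt}=\sum_{a,i}B_{ra}H_{ti}x_{ai}$.

**Lemma 7.** Fix $d\ge2$. Given $B$, a halfspace matrix $H$, and integers $K\ge1$ and $m\ge2R\tau+4Kb+1$ in unary, one can construct in polynomial time a Borda instance in $\mathbb R^d$ with $m$ candidates such that
$$\mu_f\ge0\qquad\text{and}\qquad\mu=-K\operatorname{disc}(B\otimes H).$$

*Proof.* By scaling, assume that $|g_{ti}|,|\eta_i|<1$. By perturbing the $\beta_t$, assume that $g_{ti}\ne g_{t'i}$ for $t\ne t'$.

*An idealized election.* Each candidate has a *side* $\sigma\in\{\pm1\}$, a *slope* $\theta\in\mathbb R^{d-1}$ and an *offset* $\beta$. A voter with parameters $(\xi,y)$ ranks the candidates by increasing *key*
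$$\beta-\langle\theta,\xi\rangle-\sigma y/2.$$
Choose distinct multiples $Z_{r,\sigma}$ of $100L$ in $[100L,200RL]$, for $r\in[R]$ and $\sigma=\pm1$. The candidates are as follows.

- For all $r,t,\sigma$, a *test* $(r,t,\sigma)$ with side $\sigma$, slope $\theta_t$ and offset $Z_{r,\sigma}+\beta_t$.
- For all $r,a,\sigma$ with $B_{ra}=1$, a *block* $(r,a,\sigma)$ of $2K$ candidates with side $-\sigma$, slope 0 and offset $Z_{r,\sigma}+2-10\sigma a$.
- The candidate $c^*$, with side $+1$, slope 0 and offset 0.
- Padding up to $m$ candidates, with side $+1$, slope 0 and offset $300RL$.

For each $a\in[L]$ and $i\in[N]$, there is an *uncertain voter* $(a,i)$. She has $\xi=\xi_i$ and $y=10a+z$, where $|z|\le2-\eta_i$.

Every key lies within $12L$ of its base value, which is $Z_{r,\sigma}$, 0 or $300RL$. So $c^*$ is always first, and candidates with different base values never swap. The order of the tests with a common base value does not depend on $z$. For voter $(a,i)$, the key of block $(r,a',\sigma)$ minus the key of test $(r,t,\sigma)$ is
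$$10\sigma(a-a')+(2+\sigma z-g_{ti}).$$
The last term lies in $(-2,6)$, so the sign can depend on $z$ only if $a'=a$. In that case, the test precedes the block exactly when $g_{ti}<2+\sigma z$. Choose $x_{ai}\in\{\pm1\}$ with $x_{ai}z\ge0$. We obtain two properties.

- (i) If $\sigma=x_{ai}$ or $H_{ti}=0$, the test precedes the block.
- (ii) If $\sigma=-x_{ai}$, $H_{ti}=1$ and $z$ is the endpoint $x_{ai}(2-\eta_i)$, the test follows the block.

Therefore, *moving a voter to the endpoint on her side of $z=0$ never increases the score of any test.* When all uncertain voters are at endpoints, they give test $(r,t,\sigma)$ the score
$$e_{r,t,\sigma}+\sigma K\,((B\otimes H)x)_{rt},\tag{2}$$
where the integer $e_{r,t,\sigma}$ does not depend on $x$. All comparisons used here hold with a common slack $\epsilon>0$ of polynomial encoding length.

*Realization in $\mathbb R^d$.* For a large number $\Lambda$, place each candidate and each voter, respectively, at
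$$\Big(\theta,\ \sigma\Big(\Lambda+\frac{\beta-|\theta|^2/2}\Lambda\Big)\Big)\qquad\text{and}\qquad\Big(\xi,\ \frac y{2\Lambda}\Big).$$
Each voter's box is a segment parallel to the last axis. Half the squared distance equals the key, plus a term that is the same for all candidates, plus an error proportional to $\Lambda^{-2}$. Choose $\Lambda$ so that this error is below $\epsilon/4$.

Next, perturb the candidates slightly, changing half squared distances by less than $\epsilon/4$. Do this so that, in the first two coordinates, the candidates are distinct and no two segments joining them are parallel. They can be handled one at a time, each avoiding polynomially many lines. All comparisons above survive.

*Balancing the scores.* For any two candidates $c,c'$, there is now a direction $u$ such that $\langle u,\cdot\rangle$ ties $c$ with $c'$ and ties no other pair. Tilt $u$ slightly in both ways to get $u'$ and $u''$. A voter far away in direction $u'$ and a voter far away in direction $-u''$ have opposite rankings, except on the pair $c,c'$. Together they give $m$ points to $c$, $m-2$ to $c'$, and $m-1$ to everyone else.

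With polynomially many such fixed voters, we can add to the scores, up to a common constant, any polynomially bounded integer vector whose sum is divisible by $m$. We subtract $e_{r,t,\sigma}$ from each test and $(m-1)LN$ from $c^*$. We subtract at least $(m-1)LN$ from each remaining candidate, using one block candidate to arrange divisibility.

Now $c^*$ has a constant score $M^*$, and no block or padding candidate can exceed it. By (2), and since both signs $\sigma$ occur, the endpoint completion $x$ has margin $-K\|(B\otimes H)x\|_\infty$. No other completion has a larger margin than its endpoint completion. Splitting each uncertain voter equally between her endpoints gives every test the score $M^*$, so $\mu_f\ge0$. ∎

**Theorem 4.** For fixed $d\ge2$ and all large $m$, there is an unweighted Borda instance with $m$ candidates and splitting gap $\Omega(m^{\alpha_d})$. For all large $k$, there is such an instance for $k$-truncated Borda with gap $\Omega(k^{\alpha_d})$.

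*Proof.* Take the largest $N=q^d$ with $12N+9\le m$. Apply Lemma 7 with $B=(1)$, $K=N$ and the matrix of Lemma 6. Then $\operatorname{disc}(H)=\Omega(\sqrt{N/q})=\Omega(N^{\alpha_d})$. Since $\Delta=m-1=O(K)$, the first claim follows. For the second, take $m=k+1$. ∎

**Theorem 5.** Fix $d\ge2$ and consider the Borda rule.

(a) For some constant $C$, the cases $\mu\ge0$ and $\mu<-Cm^{\alpha_d}\Delta$ can be distinguished in deterministic polynomial time, for any weights.

(b) For every $\varepsilon>0$, it is NP-hard to distinguish $\mu\ge0$ from $\mu<-m^{\alpha_d-\varepsilon}\Delta$, even with unit weights.

*Proof.* By Theorem 2, the two cases in (a) imply $\mu_f\ge0$ and $\mu_f<0$, respectively.

For (b), we reduce from 2-2 Set Splitting, which is NP-hard [11, 7]. Given a 0/1 matrix $B$ with four ones in each row, it asks whether $Bx=0$ for some sign vector $x$. Let $\nu$ bound $R$, $L$ and $b$. Apply Lemma 7 with the matrix of Lemma 6, $K=N$ and $m=21\nu N$.

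If $Bx=0$, then setting $x_{ai}=x_a$ shows that $\operatorname{disc}(B\otimes H)=0$. Hence $\mu=0$.

Otherwise, take any signs $x_{ai}$. For every $i$, the vector $(\sum_aB_{ra}x_{ai})_r$ is integral and nonzero. So for some $r$, the vector $y=(\sum_aB_{ra}x_{ai})_i$ has $\|y\|_2^2\ge N/\nu$. Lemma 6 gives $\operatorname{disc}(B\otimes H)=\Omega(N^{\alpha_d}/\sqrt\nu)$. Consequently
$$-\mu=\Omega\big(N^{1+\alpha_d}/\sqrt\nu\big)=\Omega\big(m^{1+\alpha_d}/\nu^2\big).$$
Choose $q$ polynomial in $\nu$ so that $N^\varepsilon/\nu^2$ exceeds a sufficiently large constant. Then $-\mu>m^{\alpha_d-\varepsilon}\Delta$. ∎

### 5.3 $k$-Approval in Six Dimensions

In the plane, Theorems 3 and 4 give the exponent $\alpha_2$ for truncated rules. We now show that $\alpha_d$ is not the answer in every dimension.

**Theorem 6.** For $d\ge6$ and all large $k$, there is an unweighted $k$-approval instance with splitting gap $\Omega(\sqrt k)$.

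*Proof.* It suffices to treat $d=6$. Let $t=\lfloor k/2\rfloor$. The grid $[t]^t$ has $N=t^t$ points and $N$ axis-parallel lines. Let $A$ be their incidence matrix, with one row per point.

The matrix $AA^\top$ is a sum of $t$ commuting terms, each an all-ones $t\times t$ matrix tensored with identities. Its eigenvalues are multiples of $t$, and only $(t-1)^t\le N/2$ of them vanish. Put $r=\lceil N/2\rceil$. By the Cauchy–Binet formula, the squares of the $r\times r$ minors of $A$ sum to at least $t^r$. There are at most $16^r$ such minors, so one has absolute value at least $(\sqrt t/4)^r$. By Fact E, some set of lines has an incidence matrix $A'$ with $\operatorname{disc}(A')=\Omega(\sqrt k)$.

Project the grid and these lines generically to the plane, preserving incidences and non-incidences. Add a point $p^*$ on none of the lines. Define $V(p)=(p_1,p_2,p_1^2,p_1p_2,p_2^2)$. For each grid point $p$, there are two *tests* $(V(p),\pm1)$. We put $c^*=(V(p^*),1)$.

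Each voter will have her own line $\ell$ in the plane and her own *fillers* $(V(p),0)$. These points $p$ lie on $\ell$ and on no other voter's line. We take them so far out that the fillers have larger norm than all tests and $c^*$.

Write the square of an affine equation of $\ell$ as $Q_\ell(p)=\langle q_\ell,V(p)\rangle+\text{const}$. Up to a common term, half the squared distance from $(-\Lambda q_\ell,y)$ to a candidate $c=(V(p),\sigma)$ is
$$\Lambda Q_\ell(p)-\sigma y+|c|^2/2.$$
Take $Y>\max_c|c|^2$, and then $\Lambda$ much larger. For $|y|\le Y$, the candidates whose points lie on $\ell$ come first.

Each line of $A'$ has one voter with $k-t$ fillers and $y\in[-Y,Y]$. If $\sigma y\ge0$, the $t$ tests of sign $\sigma$ on her line precede all her fillers, so she approves them. At $y=\sigma Y$, she approves no other tests. Again, moving to an endpoint never increases the score of a test. The endpoints $y=x_\ell Y$ give the test $(V(p),\sigma)$ the score $(\deg p+\sigma(A'x)_p)/2$, where $\deg p\le t$ is the number of lines of $A'$ through $p$.

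To give one point to a single test $(V(p),\sigma)$, or to $c^*$, use a fixed voter. She has a new generic line through $p$, $k-1$ fillers, and $y=\sigma Y$. In this way, give each test $t-\lceil\deg p/2\rceil$ points, and give $c^*$ exactly $t$ points.

Every filler has at most one point. Splitting the uncertain voters equally between their endpoints leaves every test with at most $t$ points, so $\mu_f\ge0$. In any completion, some test has at least $t+(\operatorname{disc}(A')-1)/2$ points. As $\Delta=1$, the gap is $\Omega(\sqrt k)$. ∎

## 6 Conclusion

We determined, up to constant factors, the worst-case value of splitting votes over positional scoring rules in every fixed dimension. For Borda with $d\ge2$, the same exponent marks the boundary between easy and NP-hard approximation of the margin.

Two gaps remain. For $k$-truncated rules in dimensions 3, 4 and 5, we only know that the worst case lies between $\Omega(k^{\alpha_d})$ and $O(\sqrt k)$. Also, Theorem 5(b) loses a factor of $m^\varepsilon$, and we do not know whether hardness holds at a small constant times $m^{\alpha_d}$ ballots.
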